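\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hyp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\HH}{\mathbb H}
\newcommand{\cp}{\mathcal P}
\newcommand{\cq}{\mathcal Q}
\newcommand{\cf}{\mathcal F}
\newcommand{\cc}{\mathcal C}
\newcommand{\ck}{\mathcal K}
\newcommand{\fm}{\mathfrak m}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Local limit theorem for BMCs]{Local limit theorem and transfer principles for bifurcating Markov chains observed without their genealogy}
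\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bitseki Penda (2021) proved that the kernel estimator of the invariant density of a bifurcating Markov chain has the same moderate deviations as for independent data. We explain this by computing the likelihood of an unlabelled generation, for positive smooth transition densities. When the ergodic rate is below $1/\sqrt2$, its ratio to the i.i.d.\ likelihood is given by a Fredholm determinant and the exponential of a pair statistic, pointwise in the whole range of moderate deviations. From $1/\sqrt2$ on, the two laws are asymptotically singular, but a conditional formula holds at every rate. We deduce that limit laws and probabilities of rare local events pass from independent samples to bifurcating Markov chains. We also show that the sequence of all unlabelled generations determines the mother--daughter law and the sister--sister law, and nothing else. The main tool is an asymptotic formula for weighted perfect matchings in a hypergraph.
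\end{abstract}

\maketitle

\section{Introduction}

Bifurcating Markov chains (BMCs) describe a trait transmitted along a binary genealogy. They go back to the model of Cowan and Staudte \cite{CS} for cell lineages, and their general theory is due to Guyon \cite{Guyon}. Averages over a generation converge to the invariant probability $\mu$ of a random lineage, and their fluctuations change nature when the ergodic rate crosses $1/\sqrt2$ \cite{KS,BD1}. Estimators of the density of $\mu$ behave more simply. Under restrictions on the ergodic rate or the bandwidth, they have the same rates of convergence \cite{BHO}, central limit theorem \cite{BD2} and moderate deviations \cite{B} as for independent data. Estimators built on successive generations are even asymptotically independent \cite{B}. Each of these facts has needed its own proof. We study the question behind them: once its labels are erased, how far is a generation from an i.i.d.\ sample of $\mu$?

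We answer it by a local limit theorem. Below the threshold, the $N=2^n$ traits of generation $n$, listed in random order, have a density with respect to $\mu^{\otimes N}$ which is close to
\[
\det(I+R)^{-1/2}\exp\Big(\frac1{2N}\sum_{i,j=1}^N R^\sharp(y_i,y_j)\Big),\qquad R^\sharp=R(I+R)^{-1}.
\]
Here $R$ is the sum of the correlations between an individual and its relatives in the same generation. The approximation holds at every configuration whose empirical measure is near $\mu$, so it applies to rare events as well as typical ones. A conditional version holds at every ergodic rate. We use it to transfer theorems from independent samples, and to find exactly what can be learned about heredity when cells are measured but not tracked.

Here is the closest earlier work. For finitely many states, Mossel and Peres \cite{MP} applied the lattice local limit theorem to the last generations to show that the unlabelled generation forgets the root below $1/\sqrt2$. We borrow their idea of conditioning a few generations back. For ordinary Markov chains, de Bernardini, Gallesco and Popov \cite{BGP} bounded the total variation distance between the occupation measure and that of an i.i.d.\ sample. Second moments and limits in law of likelihood ratios of shuffled data are studied in \cite{BH,HLP,HNW,JWX}. These ratios are permanents of matrices, for which McCullagh \cite{McC} gave a determinantal approximation (see \cite{DLP} for a recent application). Since sisters are dependent given their mother, our likelihood is instead a sum over the perfect matchings of a hypergraph. Barvinok and Samorodnitsky \cite{BS} estimated such sums up to a polynomial factor, by scaling the weights and deleting one edge at a time. We follow their scheme, and find a cancellation which reduces the polynomial factor to a constant. An entropy argument then identifies the constant.

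\section{The model and the likelihood of a generation}

\subsection{The binary tree and the census}
Let $\G_n=\{0,1\}^n$, let $S=\R^d$ and let $\cp$ be a probability kernel from $S$ to $S^2$. Set $\cf_n=\sigma(X_u,\,u\in\G_0\cup\dots\cup\G_n)$. The process $(X_u)$ is a BMC with kernel $\cp$ if, given $\cf_n$, the pairs $(X_{u0},X_{u1})$, $u\in\G_n$, are independent with laws $\cp(X_u,\cdot)$. The law of $X_\emptyset$ is arbitrary. The letters $c,C$ denote positive constants which depend neither on this law nor on $n$.

The \emph{census} of generation $n$ is $Z_n=\sum_{u\in\G_n}\delta_{X_u}$. Exchanging sisters at random does not change the law of $(Z_n)$. We therefore take $\cp(x,\cdot)$ symmetric, and write $\cq(x,\cdot)$ for its marginal. Throughout, $N=2^n$, and $\hat y$ is the empirical probability measure of a finite sequence $y$.

\subsection{The transition kernel}
Fix a cube $\Theta=[0,1]^D$ and an integer $\sigma>D/2$. A function $f$ on $\Theta^k$ is called \emph{smooth} if it has continuous mixed derivatives of order at most $\sigma$ in each of its $k$ variables. The largest supremum norm of these derivatives is denoted by $|f|_\sigma$.

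\begin{hyp}\label{hyp}
There exist a probability $\fm$ on $S$, a measurable map $\theta:S\to\Theta$ and a smooth function $p>0$ on $\Theta^3$ such that
\[
\cp(x,dy,dz)=p(\theta(x),\theta(y),\theta(z))\,\fm(dy)\,\fm(dz).
\]
\end{hyp}

This assumption is in force in the whole paper.

\begin{rem}
No regularity is asked of $\fm$ or $\theta$. The assumption covers positive kernels on a finite set and smooth positive densities on a cube. It also covers the autoregressive models $X_{ui}=f_i(X_u)+\epsilon_{ui}$ with $f_0,f_1$ bounded and measurable, when the two noises are logistic and have a positive $C^\infty$ copula density on $[0,1]^2$. Indeed, one takes for $\theta$ a rescaling of $(f_0,f_1,F)$, where $F$ is the logistic distribution function. The assumption is stronger than the uniform ergodicity used in \cite{B}, and it excludes Gaussian noise.
\end{rem}

We view functions on $\Theta$ as functions on $S$ and omit $\theta$. Dividing $p$ by its integral in $(y,z)$, we may assume that $p(x,\cdot,\cdot)$ is a symmetric probability density for every $x\in\Theta$. By Doeblin's condition, $\cq$ has a unique invariant probability $\mu$, and for some $\alpha\in(0,1)$,
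\begin{equation}\label{eq:erg}
|\cq^nf-\la\mu,f\ra|\le C\alpha^n\|f\|_\infty .
\end{equation}
The function $d\mu/d\fm=\iint p(x,\cdot,z)\mu(dx)\fm(dz)$ is smooth and positive, so from now on $p$ is the density of $\cp$ with respect to $\mu\otimes\mu$. Let $q_r(x,y)\ge\inf p$ be the density of $\cq^r$ with respect to $\mu$. Applying \eqref{eq:erg} between the first and the last step gives
\begin{equation}\label{eq:qr}
|q_r-1|_\sigma\le C\alpha^r .
\end{equation}
Let $\rho$ be the spectral radius of the compact operator $\cq$ on the space $L^2_0(\mu)$ of centred functions. As $q_1$ is bounded, $\rho$ is the infimum of the rates $\alpha$ allowed in \eqref{eq:erg}. We fix such a rate and set
\[
V_n=\sum_{k=0}^n(2\alpha^2)^k .
\]

Let $\HH$ be the dual of the Sobolev space $H^\sigma(\Theta)$. For a signed measure $\nu$, let $\|\nu\|$ be the norm in $\HH$ of its image by $\theta$. Sobolev's embedding gives $\|\nu\|\le C|\nu|(S)$. Integrating one variable of a smooth function against $\nu$ multiplies its norm $|\cdot|_\sigma$ by at most $C\|\nu\|$.

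\subsection{The likelihoods}
A \emph{configuration} of size $M$ is a pair $U=(x,y)$ of sequences of lengths $M$ and $sM$. For a function $w$ of $1+s$ variables, set
\[
\per(w;U)=\frac1{(sM)!}\sum_{\tau}\prod_{i=1}^M w(x_i;y_{\tau(si-s+1)},\dots,y_{\tau(si)}),
\]
where $\tau$ runs over the permutations of $\{1,\dots,sM\}$.

Let $P_n$ be the law of generation $n$ listed in uniformly random order, and let $\Pi_n=\mu^{\otimes N}$. Let $p_r(x;\cdot)$ be the density of $P_r$ with respect to $\Pi_r$ when $X_\emptyset=x$. It is a symmetrised integral of products of $p$, hence smooth and positive. Take $1\le r\le n$, $s=2^r$ and $M=2^{n-r}$. If generation $n-r$ equals $x$, the shuffled generation $n$ has conditional density $\per(p_r;x,\cdot)$. Thus $L_n=dP_n/d\Pi_n$ is given by
\begin{equation}\label{eq:Ln}
L_n(y)=\E\big[\per\big(p_r;(X_u)_{u\in\G_{n-r}},y\big)\big].
\end{equation}
For $x\in S^M$ and $y\in S^N$, we write $\mu_x=\hat x\cq^r$, $q_x=\int q_r(x',\cdot)\,\hat x(dx')$ and
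\[
\eta_x=\sqrt M(\hat x-\mu),\quad \eta_y=\sqrt N(\hat y-\mu),\quad \zeta=\sqrt N(\hat y-\mu_x),\quad
\Lambda_r(x,y)=\frac{\per(p_r;x,y)}{\prod_j q_x(y_j)} .
\]
So $\Lambda_r(x,\cdot)$ is the conditional density with respect to $\mu_x^{\otimes N}$. Along the chain we write $\eta_n=2^{-n/2}(Z_n-2^n\mu)$ and $\zeta_n=2^{-n/2}(Z_n-2Z_{n-1}\cq)$.

\subsection{Gaussian densities}
A \emph{correlation kernel} is a smooth symmetric function $R$ on $\Theta^2$ such that $\int R(\cdot,z)\mu(dz)=0$ and $I+R\ge cI$ on $L^2(\mu)$. The kernel $R^\sharp=R-R(I+R)^{-1}R$ is then smooth, and $I-R^\sharp$ is the inverse of $I+R$. With the notation $R(\nu,\nu')=\iint R\,d\nu\,d\nu'$, we set
\[
g_R(\nu)=\det(I+R)^{-1/2}\exp\big(\tfrac12R^\sharp(\nu,\nu)\big).
\]
To see that this makes sense, let $(f_j)$ be an orthonormal basis of $L_0^2(\mu)$ with $Rf_j=\lambda_jf_j$. Bessel's inequality gives $\sum_j\|f_j\mu\|^2\le\int\|\delta_y\|^2\mu(dy)<\infty$. Since $|R(\nu,\nu')|\le C|R|_\sigma\|\nu\|\|\nu'\|$, we get $\sum_j|\lambda_j|\le C|R|_\sigma$. Hence the determinant exists and $g_R$ extends continuously to $\HH$. The same bound and the resolvent identity show that $\det(I+R)$ and $R^\sharp$ are continuous in $R$ for $|\cdot|_\sigma$.

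Let $W=\sum_jG_jf_j\mu\in\HH$, with $G_j$ independent standard normal variables. It is the limit in law of $\eta_y$ under $\Pi_n$, and
\begin{equation}\label{eq:gW}
g_R(W)=\prod_j(1+\lambda_j)^{-1/2}\exp\Big(\frac{\lambda_jG_j^2}{2(1+\lambda_j)}\Big),\qquad \E[g_R(W)]=1 .
\end{equation}

Let $1+\cc_k$ be the density of $\mu\cp(\cq^k\otimes\cq^k)$ with respect to $\mu\otimes\mu$. This is the stationary law of two individuals whose last common ancestor lived $k+1$ generations earlier. By \eqref{eq:qr}, $|\cc_k|_\sigma\le C\alpha^{2k}$. Define
\[
R_r(y,z)=\sum_{k=0}^{r-1}2^k\cc_k(y,z)-2^r\int(q_r(x,y)-1)(q_r(x,z)-1)\,\mu(dx).
\]
For $f\in L^2_0(\mu)$, counting pairs of individuals gives
\[
\la f,(I+R_r)f\ra=2^{-r}\int\Var\big(\la Z_r,f\ra\mid X_\emptyset=x\big)\mu(dx).
\]
Moreover, as $\cp(x,\cdot)\ge(\inf p)\,\mu\otimes\mu$,
\begin{equation}\label{eq:var}
\Var(\la\zeta_n,f\ra\mid\cf_{n-1})\ge(\inf p)\la\mu,f^2\ra .
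\end{equation}
So $R_r$ is a correlation kernel, with $I+R_r\ge(\inf p)I$. If $2\rho^2<1$, then $R_r$ converges for $|\cdot|_\sigma$ to the correlation kernel
\[
R_\infty=\sum_{k\ge0}2^k\cc_k .
\]

The results are stated in Section \ref{sec:main}. In Section \ref{sec:proofs} we derive them from the conditional local limit theorem, which is proved in Section \ref{sec:llt}. Section \ref{sec:app} gathers the auxiliary probabilistic estimates.

\section{Main results}\label{sec:main}

\subsection{Local limit theorem for a generation}

\begin{thm}\label{thm:main}
\textup{(i)} Assume $2\rho^2<1$. For every $\eps>0$ there exist $\delta>0$ and $n_0$ such that, for all $n\ge n_0$, all initial laws and all $y\in S^N$ with $\|\hat y-\mu\|\le\delta$,
\[
\big|\log L_n(y)-\log g_{R_\infty}(\eta_y)\big|\le\eps\,(1+\|\eta_y\|^2).
\]
In particular, $(P_n)$ and $(\Pi_n)$ are mutually contiguous, and
\[
\lim_{n\to\infty}d_{TV}(P_n,\Pi_n)=\tfrac12\E|g_{R_\infty}(W)-1|<1 .
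\]
\textup{(ii)} If $2\rho^2\ge1$, then $d_{TV}(P_n,\Pi_n)\to1$.
\end{thm}

\begin{rem}
For bounded $\|\eta_y\|$, the theorem gives $L_n(y)$ up to a factor $1+o(1)$. It gives $\log L_n(y)$ up to $o(\|\eta_y\|^2)$ in the whole range $1\ll\|\eta_y\|\ll\sqrt N$. If sisters are conditionally independent and $\cq$ is reversible with eigenvalues $\rho_j$ on $L_0^2(\mu)$, the eigenvalues of $R_\infty$ are $\rho_j^2/(1-2\rho_j^2)$.
\end{rem}

\subsection{Transfer principles and the kernel estimator}
The next two theorems hold at every ergodic rate. The first one transfers any i.i.d.\ limit law which is insensitive to small smooth changes of the density.

\begin{thm}\label{thm:law}
Let $\Psi_n:S^N\to\R^k$ be symmetric statistics and let $\mathcal L$ be a probability on $\R^k$. Assume that the law of $\Psi_n$ under $((1+u_n)\mu)^{\otimes N}$ tends to $\mathcal L$ for every sequence of smooth centred functions with $|u_n|_\sigma=O(\sqrt{V_n/N})$. Then the conditional law of $\Psi_n((X_u)_{u\in\G_n})$ given $\cf_{n-1}$ tends to $\mathcal L$ in probability.
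\end{thm}

Such statistics, computed on finitely many successive generations, are therefore asymptotically independent. The second theorem transfers the probability of any event which is read in a small window.

\begin{thm}\label{thm:rare}
Let $\Delta_n\subset S$ be Borel sets such that $\beta_n=\mu(\Delta_n)$ satisfies $N\beta_n\to\infty$ and $V_n\beta_n\to0$. Let $E_n\subset S^N$ be an event determined by the restriction of $\hat y$ to $\Delta_n$, and assume that $b_n^2:=-\log\Pi_n(E_n)=O(N\beta_n)$. Then
\[
\log\frac{P_n(E_n)}{\Pi_n(E_n)}=O(1+V_n\beta_nb_n^2).
\]
If moreover $V_n\beta_nb_n^2\to0$, then $P_n(E_n)/\Pi_n(E_n)\to1$.
\end{thm}

Let $K$ be a bounded kernel function with compact support, let $h_n=2^{-\gamma n}$ with $0<\gamma<1/d$, and let $\widehat\mu_n(z)=(Nh_n^d)^{-1}\sum_jK((z-y_j)/h_n)$. Under $P_n$, this is the estimator $\widehat\mu_{\G_n}$ of \cite{B}.

\begin{cor}\label{cor:kde}
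Assume that $\mu$ has a bounded Lebesgue density and that $2^{1-d\gamma}\alpha^2<1$.

\textup{(i)} Let $z$ be a point where this density is continuous and positive. Let $J_n\subset\R$ be Borel sets with $b_n^2:=-\log\Pi_n(\widehat\mu_n(z)\in J_n)=O(Nh_n^d)$. If $b_n\to\infty$, then $\log P_n(\widehat\mu_n(z)\in J_n)\sim-b_n^2$. If $V_nh_n^db_n^2\to0$, then
\[
P_n(\widehat\mu_n(z)\in J_n)\sim\Pi_n(\widehat\mu_n(z)\in J_n).
\]

\textup{(ii)} Let $\Phi_n(\widehat\mu_n)$ be real statistics, where $\Phi_n$ is Lipschitz for the supremum norm on a fixed compact set, with constant at most $Cn^C(Nh_n^d)^{1/2}$. If $\Phi_n(\widehat\mu_n)$ converges in law under $\Pi_n$, it has the same limit under $P_n$.
\end{cor}

\begin{rem}
Applied to half-lines, (i) carries the i.i.d.\ moderate deviation principle \cite{Gao} over to $\widehat\mu_{\G_n}$. The condition $2^{1-d\gamma}\alpha<1$ of \cite{B} is replaced by one which is void for $\alpha\le1/\sqrt2$, as in the central limit theorem. Since $J_n$ is arbitrary, (i) also covers the self-normalised estimator, and it compares the error probabilities of confidence intervals themselves, not only their logarithms. Part (ii) applies to the Gumbel limit of Bickel and Rosenblatt \cite{BR}, and so gives confidence bands. We do not treat the estimator which pools all the generations.
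\end{rem}

\subsection{What the censuses reveal about heredity}

\begin{thm}\label{thm:ident}
Let $\cp$ and $\cp'$ be symmetric kernels satisfying Assumption \ref{hyp} with the same $\theta$ and $\fm$. Let $\mathbf P$ and $\mathbf P'$ be the corresponding laws of $(Z_n)_{n\ge0}$, for a common initial law. If
\[
\mu(dx)\cq(x,dy)=\mu'(dx)\cq'(x,dy)\qquad\text{and}\qquad\mu\cp=\mu'\cp',
\]
then $\mathbf P$ and $\mathbf P'$ are equivalent. Otherwise they are mutually singular. If $\mu=\mu'$, the relative entropy of $\mathbf P$ with respect to $\mathbf P'$ on $(Z_0,\dots,Z_n)$ is at most $C\sum_{k\le n}V_k$.
\end{thm}

\begin{rem}
Thus a feature of $\cp$ can be estimated consistently from the censuses only if it is a function of the stationary mother--daughter and sister--sister laws. For example, take $p(x,y,z)=1+f(x)f(y)f(z)$ with $f$ smooth, centred and $|f|<1$. The law of its censuses is equivalent to that of independent i.i.d.\ samples. When $2\rho^2<1$ and $\mu$ is fixed, the information on $\cp$ is $O(n)$, whereas it is of order $2^n$ with the genealogy.
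\end{rem}

\subsection{Conditional local limit theorem}
All the above rests on the following estimate. It holds for every ergodic rate and every pair of configurations.

\begin{thm}\label{thm:llt}
For each $r\ge1$ there is a constant $C_r$ such that, for all $n\ge r$, $x\in S^M$ and $y\in S^N$,
\begin{equation}\label{eq:llt}
\big|\log\Lambda_r(x,y)-\log g_{R_r}(\zeta)\big|\le C_r\Big(\frac1M+\|\hat x-\mu\|+\|\hat y-\mu\|\Big)^{1/(6\sigma)}(1+\|\zeta\|^2)
\end{equation}
and
\begin{equation}\label{eq:crude}
\per(p_r;x,y)\le C_r\exp(C_rM\|\hat y-\mu\|).
\end{equation}
\end{thm}

\section{Proof of Theorems \ref{thm:main}, \ref{thm:law}, \ref{thm:rare} and \ref{thm:ident} and Corollary \ref{cor:kde}}\label{sec:proofs}

Set $t_r=(2\alpha^2)^{r/2}$. We have $q_x-1=\int(q_r(x',\cdot)-1)(\hat x-\mu)(dx')$, so \eqref{eq:qr} gives
\begin{equation}\label{eq:shift}
\sqrt N\,|q_x-1|_\sigma+\|\zeta-\eta_y\|\le Ct_r\|\eta_x\| .
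\end{equation}
Since $\sum_j(q_x(y_j)-1)=\sqrt N\la\eta_y,q_x-1\ra$ and $q_x\ge\inf p$, it follows that
\begin{equation}\label{eq:logq}
\Big|\sum_j\log q_x(y_j)\Big|\le Ct_r\|\eta_x\|\big(\|\eta_y\|+t_r\|\eta_x\|\big).
\end{equation}
In both inequalities $C$ does not depend on $r$.

\subsection{Proof of Theorem \ref{thm:main}}
For (i), choose $\alpha$ with $2\alpha^2<1$. Then $(V_n)$ is bounded and $t_r\to0$. Write $g=g_{R_\infty}$ and let $\eps$ be small. By \eqref{eq:shift}, \eqref{eq:logq} and $R_r\to R_\infty$, we can fix $r$ such that, for all $x$ and $y$,
\[
\Big|\log g_{R_r}(\zeta)+\sum_j\log q_x(y_j)-\log g(\eta_y)\Big|\le\frac\eps2(1+\|\eta_x\|^2+\|\eta_y\|^2).
\]
By \eqref{eq:llt}, there is then $\delta_1>0$ such that, for large $n$,
\begin{equation}\label{eq:good}
|\log\per(p_r;x,y)-\log g(\eta_y)|\le\eps(1+\|\eta_x\|^2+\|\eta_y\|^2)
\end{equation}
whenever $\|\hat x-\mu\|\le\delta_1$ and $\|\hat y-\mu\|\le\delta_1$.

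Let now $x$ be generation $n-r$, and split \eqref{eq:Ln} according to the event $\Omega=\{\|\hat x-\mu\|\le\delta_1\}$. Lemma \ref{lem:subg} gives $\PP(\Omega^c)\le2e^{-c\delta_1^2M}$. With Jensen's inequality, it also gives $\E[e^{\pm\eps\|\eta_x\|^2};\Omega]=1+O(\eps)$ for large $n$, with a constant independent of $r$. By \eqref{eq:good}, the contribution of $\Omega$ to $L_n(y)/g(\eta_y)$ is $\exp(O(\eps)(1+\|\eta_y\|^2))$. By \eqref{eq:crude} and $\log g(\eta_y)\ge-C-CN\|\hat y-\mu\|^2$, the contribution of $\Omega^c$ is at most
\[
C_r\exp\big(C_rM\|\hat y-\mu\|-c\delta_1^2M\big).
\]
This is below $\eps$ if $\delta$ is small and $n$ is large. The inequality in (i) follows.

Under $\Pi_n$, the variable $L_n$ therefore tends in law to $g(W)$, which is positive and has mean $1$. This gives mutual contiguity by Le Cam's first lemma \cite[Lemma 6.4]{vdV}. It also shows that $(L_n)$ is uniformly integrable, whence the limit of $d_{TV}(P_n,\Pi_n)=\frac12\int|L_n-1|\,d\Pi_n$.

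For (ii), let $f$ be a centred complex eigenfunction of $\cq$ whose eigenvalue $\lambda$ has modulus $\rho$. It is bounded, and
\[
\la\eta_n,f\ra=(\sqrt2\lambda)^r\la\eta_{n-r},f\ra+\sum_{k=0}^{r-1}(\sqrt2\lambda)^k\la\zeta_{n-k},f\ra .
\]
By \eqref{eq:var}, given $\cf_{n-r}$, the real or the imaginary part of $\la\eta_n,f\ra$ has variance at least $cr$. It is a sum of $2^{n-r}$ conditionally independent terms bounded by $C_r2^{-n/2}$. The Berry--Esseen inequality gives $\PP(|\la\eta_n,f\ra|\le t)\le Ct/\sqrt r+C_r2^{-n/2}$. So $|\la\eta_y,f\ra|$ tends to infinity in probability under $P_n$, while it is tight under $\Pi_n$. \qed

\subsection{Proof of Theorem \ref{thm:law}}
Take $r=1$. By Lemma \ref{lem:subg}, $\|\eta_{n-1}\|/\sqrt{V_n}$ is tight. It is thus enough to consider a deterministic sequence $x=x^{(n)}$ with $\|\eta_x\|=O(\sqrt{V_n})$, and to show that the law of $\Psi_n$ under $\Lambda_1(x,\cdot)\mu_x^{\otimes N}$ tends to $\mathcal L$.

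By \eqref{eq:shift}, $|q_x-1|_\sigma=O(\sqrt{V_n/N})=o(1)$. The hypothesis and Lemma \ref{lem:clt} show that $(\Psi_n,\zeta)$ is tight under $\mu_x^{\otimes N}$. Let $(\Psi,W)$ be a limit along a subsequence. For smooth $f$, the probability proportional to $e^{f/\sqrt N}\mu_x$ is also covered by the hypothesis. Its $N$-th power has density $\exp(\la\zeta,f\ra-\frac12\Var_\mu f+o(1))$ with respect to $\mu_x^{\otimes N}$, and this density is bounded in $L^2$. Hence, for bounded continuous $\varphi$,
\[
\E\big[(\varphi(\Psi)-\la\mathcal L,\varphi\ra)\,e^{\la W,f\ra}\big]=0 .
\]
These exponentials span a dense subspace of $L^2(\sigma(W))$. So $\Psi$ has law $\mathcal L$ and is independent of $W$. By \eqref{eq:llt}, $(\Psi_n,\Lambda_1)$ tends in law to $(\Psi,g_{R_1}(W))$. By \eqref{eq:gW}, the variables $\Lambda_1$ are uniformly integrable. Therefore $\int\varphi(\Psi_n)\Lambda_1\,d\mu_x^{\otimes N}\to\la\mathcal L,\varphi\ra$. \qed

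\subsection{Proof of Theorem \ref{thm:rare}}
We drop the index $n$, take $r=1$, and let $x$ be generation $n-1$. Let $k$ be the number of points of $y$ in $\Delta$, and let $\omega$ be the restriction of $\eta_y$ to $\Delta$. Under $\Pi$, and under $\PP$ given $x$, the variable $k$ is a sum of independent variables in $\{0,1,2\}$ with total mean at most $CN\beta$. By Chernoff's bound, there is a constant $C_0$ such that $\{k>C_0N\beta\}$ has probability $o(\Pi(E))$ under both laws. We may thus replace $E$ by $E\cap\{k\le C_0N\beta\}$. Then $\|\omega\|\le C\beta\sqrt N$ on $E$.

\subsubsection*{The points inside the window}
Put $u=q_x-1$. Let $\bar u=u$ on $\Delta$, and $\bar u=-\la\mu,u1_\Delta\ra/(1-\beta)$ outside $\Delta$. The law of the points in $\Delta$ under $\mu_x^{\otimes N}$ has density $J=\prod_j(1+\bar u(y_j))$ with respect to their law under $\Pi$. We have $1+\bar u\ge\inf p$, $\la\mu,\bar u\ra=0$ and $\eta_y(\Delta^c)=-\omega(S)$. So \eqref{eq:shift} gives, on $E$,
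\begin{equation}\label{eq:J}
|\log J|\le\sqrt N|\la\eta_y,\bar u\ra|+C\sum_j\bar u(y_j)^2\le C\|\eta_x\|\|\omega\|+C\beta\|\eta_x\|^2 .
\end{equation}

\subsubsection*{The points outside the window}
Under $\mu_x^{\otimes N}$, given the points in $\Delta$, the other $N-k$ points are i.i.d.\ with law $\mu^\circ=\mu_x(\cdot\mid\Delta^c)$. Set $\zeta^\circ=N^{-1/2}\sum_{y_j\notin\Delta}(\delta_{y_j}-\mu^\circ)$. Then $\zeta-\zeta^\circ=\zeta|_\Delta-\zeta(\Delta)\mu^\circ$, so that on $E$,
\begin{equation}\label{eq:zz}
\|\zeta-\zeta^\circ\|\le C(\|\omega\|+\beta\|\eta_x\|)\le C\beta\sqrt N .
\end{equation}
Let $\delta=(V\beta)^{1/4}$ and $\Omega=\{\|\eta_x\|\le\delta\sqrt N,\ \|\zeta^\circ\|\le\delta\sqrt N\}$. Note that $\delta\to0$, $\beta=o(\delta)$ and $\delta\sqrt N\to\infty$. By \eqref{eq:zz} and Lemma \ref{lem:subg},
\[
\PP(E\setminus\Omega)\le Ce^{-c\delta^2N/V}=Ce^{-cN\beta/\delta^2}=o(\Pi(E)).
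\]
Fix a small $\eps>0$. On $E\cap\Omega$ and for large $n$, \eqref{eq:llt} gives
\[
|\log\Lambda_1-\log g_{R_1}(\zeta^\circ)|\le\eps(1+\|\zeta^\circ\|^2)+C_\eps\|\zeta-\zeta^\circ\|^2 .
\]
Together with \eqref{eq:J}, \eqref{eq:zz} and $V\beta\to0$, this yields
\[
|\log(J\Lambda_1)-\log g_{R_1}(\zeta^\circ)|\le\eps\big(1+\|\zeta^\circ\|^2+\|\eta_x\|^2/V\big)+C_\eps V\|\omega\|^2 .
\]

\subsubsection*{Integration}
The probability $\PP(E\cap\Omega)$ is the integral of $J\Lambda_11_{E\cap\Omega}$, first over the outside points with law $\mu^\circ$, then over $x$, and last over the inside points under $\Pi$. We use Lemma \ref{lem:clt} for the first integral. It applies uniformly, since $\mu^\circ\to\mu$ in total variation and $k/N\to0$ uniformly on $E\cap\Omega$. We use Lemma \ref{lem:subg} for the second. For large $n$, we obtain
\[
(1-\eps')\,\E_\Pi\big[e^{-C_\eps V\|\omega\|^2}\mid E\big]\le\frac{\PP(E\cap\Omega)}{\Pi(E)}\le(1+\eps')\,\E_\Pi\big[e^{C_\eps V\|\omega\|^2}\mid E\big],
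\]
where $\eps'$ depends only on $\eps$ and tends to $0$ with it.

By \eqref{eq:bern}, $\Pi(\|\omega\|>t)\le2e^{-ct^2/\beta}$ for $t\le C\beta\sqrt N$. Hence $\E_\Pi[e^{c'\|\omega\|^2/\beta}\mid E]\le Ce^{b^2}$ for some $c'>0$. By Jensen's inequality, the expectation on the right above is at most $(Ce^{b^2})^{C_\eps V\beta/c'}$ for large $n$, and the one on the left is at least the inverse of this number. Fixing $\eps$ gives the first claim. Letting $n\to\infty$ and then $\eps\to0$ gives the second. \qed

\subsection{Proof of Corollary \ref{cor:kde}}
The sequences $V_nh_n^d$ and $(Nh_n^d)^{-1}$ tend to $0$ geometrically. Part (i) is Theorem \ref{thm:rare} for the ball of centre $z$ and radius $Ch_n$.

For (ii), take $u_n$ as in Theorem \ref{thm:law}. Couple a sample of $\mu$ with a sample of $(1+u_n)\mu$, maximally in each coordinate. For a cube of side $Ch_n$, consider the indices at which the two samples differ and one of them lies in the cube. Their number is binomial with mean at most $CNh_n^d\|u_n\|_\infty$. Its maximum over $O(h_n^{-d})$ cubes is $O(Nh_n^d\|u_n\|_\infty+n)$ in probability. On the compact set, the two estimators therefore differ uniformly by $O(\sqrt{V_n/N}+n/(Nh_n^d))$ in probability. Multiplied by the Lipschitz constant of $\Phi_n$, this tends to $0$. So Theorem \ref{thm:law} applies. \qed

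\subsection{Proof of Theorem \ref{thm:ident}}
The sequence $(Z_n)$ is a Markov chain. If $\mu=\mu'$, the likelihood ratio of its $k$-th transition is $\per(p;x,y)/\per(p';x,y)$, where $x$ and $y$ list the generations $k-1$ and $k$. By \eqref{eq:llt}, \eqref{eq:shift} and \eqref{eq:logq}, applied to both kernels, its logarithm is at most $C(1+\|\eta_{k-1}\|^2+\|\eta_k\|^2)$. Lemma \ref{lem:subg} gives the bound on the relative entropy.

Assume that the two pair laws agree. Then $\mu=\mu'$ and, by continuity, $q_1=q_1'$ and $R_1=R_1'$ at all pairs of points in the support of the image of $\mu$ in $\Theta$. For $k\ge2$, the quantities $\mu_x$, $\zeta$ and $g_{R_1}(\zeta)$ are thus almost surely the same for the two kernels, and the ratio above equals $\Lambda_1/\Lambda_1'$. By Lemma \ref{lem:subg} and the Borel--Cantelli lemma, under either law, $\|2^{-k}Z_k-\mu\|$ tends to $0$ geometrically and $\|\zeta_k\|\le k$ eventually. So \eqref{eq:llt} shows that the logarithms of the ratios are summable. The likelihood ratio of $(Z_0,\dots,Z_n)$ has a finite positive limit under both laws, which are therefore equivalent.

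Conversely, assume that $\mathbf P$ and $\mathbf P'$ are not singular. Then an almost sure event for $\mathbf P$ meets every almost sure event for $\mathbf P'$. Since $2^{-n}Z_n\to\mu$ in $\HH$, and $d\mu/d\fm$ is a function of $\theta$, we get $\mu=\mu'$.

If the mother--daughter laws differ, there is a smooth $f$ such that the centred function $h=(\cq-\cq')f$ is not zero in $L^2(\mu)$. Let $\iota_k$ be the sign of $\la\eta_k,h\ra$, and define $\zeta_k'$ with $\cq'$ in place of $\cq$. We have $\la\zeta_k',f\ra=\la\zeta_k,f\ra+\sqrt2\la\eta_{k-1},h\ra$. By the law of large numbers for martingales, $n^{-1}\sum_{k\le n}\iota_{k-1}\la\zeta_k',f\ra$ tends to $0$ almost surely under $\mathbf P'$. Under $\mathbf P$, it equals
\[
o(1)+\frac{\sqrt2}n\sum_{k<n}|\la\eta_k,h\ra| .
\]
Given $\cf_{k-1}$, the variable $\la\eta_k,h\ra$ is a constant plus $\la\zeta_k,h\ra$. The latter is centred, has a bounded fourth moment, and satisfies \eqref{eq:var}. So $|\la\eta_k,h\ra|$ has conditional mean at least $c$ and bounded conditional variance. The last display then has a positive lower limit almost surely, a contradiction.

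Hence $\zeta_k=\zeta_k'$ almost surely for $k\ge2$. For smooth centred $f$, the same law of large numbers gives $n^{-1}\sum_{k\le n}\la\zeta_k,f\ra^2\to\la f,(I+R_1)f\ra$ under $\mathbf P$, and likewise under $\mathbf P'$. So $R_1=R_1'$ and $\cc_0=\cc_0'$ almost everywhere, that is, $\mu\cp=\mu'\cp'$. \qed

\section{Proof of Theorem \ref{thm:llt}}\label{sec:llt}

Fix $s\ge2$ and $\kappa\ge1$. Let $U=(x,y)$ be a configuration of size $M$. An \emph{edge} is a sequence of labels $e=(i;j_1,\dots,j_s)$ with $i\le M$ and $j_l\le sM$. It is \emph{proper} if the $j_l$ are distinct. We write $\la\cdot\ra_U$ for the average over all edges.

A \emph{weight} is a function $w$ on edges, symmetric in the $j_l$, with $\kappa^{-1}\le w\le\kappa$. A function of the points defines a weight by $w(e)=w(x_i;y_{j_1},\dots,y_{j_s})$. The \emph{margins} of $w$ are its averages over the edges with $i$ fixed, or with $j_1$ fixed. A \emph{potential} is a pair $v=(\varphi,\psi)$ of functions of the labels, and $v(e)=\varphi(i)+\sum_l\psi(j_l)$. Set
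\[
\Gamma(w;U)=\inf_v\big\{\log\la we^v\ra_U-\la v\ra_U\big\},\quad \capa(w;U)=e^{M\Gamma(w;U)},\quad \chi(U)=\frac{\capa(w;U)}{\per(w;U)} .
\]
Replacing $w$ by $we^v$ multiplies both $\per$ and $\capa$ by $\exp(\sum_i\varphi(i)+\sum_j\psi(j))$. So $\chi$ is invariant under this \emph{scaling}.

We shall expand $\Gamma$, which gives the quadratic form in \eqref{eq:llt}. We then show that $\chi$ is bounded and converges, which gives the determinant. In this section, constants may depend on $s$, $\kappa$, $D$ and $\sigma$, but never on $U$ or $M$.

\subsection{Scaling and expansion of $\Gamma$}
The first lemma is a variant of \cite[Lemmas 4.1 and 4.2]{BS}.

\begin{lem}\label{lem:scal}
There is a potential $v^*$, with $|v^*(e)|\le C$, such that all the margins of $w^*=we^{v^*}$ equal $1$. Moreover $\Gamma(w^*;U)=0$. If the margins of $w$ are within $\eps$ of $1$, then $\la(v^*)^2\ra_U\le C\eps^2$ and $\Gamma(w;U)=\log\la w\ra_U+O(\eps^2)$.
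\end{lem}

\begin{proof}
The functional defining $\Gamma$ is unchanged by adding constants, and it is coercive on potentials with centred components. So it has a minimiser $v^*$, which we normalise by $\la w^*\ra_U=1$. The first order conditions say that the margins of $w^*$ equal $1$. Also $\Gamma(w;U)=-\la v^*\ra_U$ and $\Gamma(w^*;U)=0$. Comparing the margins at two labels shows that each component of $v^*$ has oscillation at most $2\log\kappa$. Hence $|v^*(e)|\le C$.

For the last claim we may assume $\eps\le\kappa$. Write $v^*-\la v^*\ra_U$ as $v=(\varphi,\psi)$ with centred components. Then $\la v^2\ra_U$ is the mean of $\varphi^2$ plus $s$ times the mean of $\psi^2$. Under the probability proportional to $w$, the mean of $v$ is thus $O(\eps\la v^2\ra_U^{1/2})$, and its variance is at least $\kappa^{-2}\la v^2\ra_U$. As $v$ is bounded,
\[
0\ge\Gamma(w;U)-\log\la w\ra_U\ge-C\eps\la v^2\ra_U^{1/2}+c\la v^2\ra_U .
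\]
This gives $\la v^2\ra_U\le C\eps^2$ and the estimate on $\Gamma$. Finally $\la v^*\ra_U=-\Gamma(w;U)=O(\eps)$.
\end{proof}

Let now $w$ be a function on $\mathcal X\times\mathcal Y^s$, symmetric in its last $s$ variables, with values in $[\kappa^{-1},\kappa]$. Let $a$ and $b$ be probabilities on $\mathcal X$ and $\mathcal Y$. We assume that $(w,a,b)$ is \emph{balanced}: integrating all the variables of $w$ but one against $a\otimes b^{\otimes s}$ gives the constant function $1$. We need two settings.
\begin{itemize}
\item[(S)] $\mathcal X=\mathcal Y=\Theta$ and $|w|_\sigma\le\kappa$. Functions carry the norm $|\cdot|_\sigma$ and measures the norm of $\HH$.
\item[(F)] $\mathcal X$ and $\mathcal Y$ are finite. Functions carry the supremum norm and measures the total variation norm.
\end{itemize}
In both settings, products of functions are continuous, and integrating a variable against a measure costs at most $C$ times the norm of that measure.

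Let $1+B(x,y)$ and $1+A(y,y')$ be the two-variable marginal densities of $w$. The kernels $A$ and $B$ are centred in each variable. For a pair $\xi=(\xi_0,\xi_1)$ of measures of mass zero and a pair $v=(\varphi,\psi)$ of functions, put
\[
\la\xi,v\ra=\la\xi_0,\varphi\ra+s\la\xi_1,\psi\ra,\qquad T\xi=\big(sB\xi_1,\ B^*\xi_0+(s-1)A\xi_1\big).
\]
Here $B\xi_1=\int B(\cdot,y)\xi_1(dy)$ and $B^*\xi_0=\int B(x,\cdot)\xi_0(dx)$. We identify $v\in\ck=L_0^2(a)\times L_0^2(b)$ with $(\varphi a,\psi b)$. Then $\la\cdot,\cdot\ra$ is a scalar product on $\ck$, the operator $T$ is self-adjoint, and
\begin{equation}\label{eq:cov}
\la v,(I+T)v\ra=\int\Big(\varphi(x)+\sum_l\psi(y_l)\Big)^2w\;d(a\otimes b^{\otimes s})\ge\kappa^{-1}\la v,v\ra .
\end{equation}

\begin{lem}\label{lem:exp}
Let $U=(x,y)$ be a configuration of points of $\mathcal X$ and $\mathcal Y$. Set $\xi=(\hat x-a,\hat y-b)$, and let $\delta$ be the sum of the norms of its components. The pair of functions $v=-T\xi+T(I+T)^{-1}T\xi$ has norm $O(\delta)$, satisfies $v+Tv+T\xi=0$ at every point, and
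\[
\Gamma(w;U)=-\tfrac12\la\xi,v\ra+O(\delta^3).
\]
\end{lem}

\begin{proof}
Note that $\delta\le C$. The pair $T\xi$ has norm $O(\delta)$, and $T$ maps $\ck$ boundedly into the space of functions of the setting. With \eqref{eq:cov}, this bounds $v$. In $\ck$ we have $v=-(I+T)^{-1}T\xi$, which gives the equation.

View $v$ as a potential. Expand $e^v$ in powers of $v$, and $\hat x\otimes\hat y^{\otimes s}$ in powers of $\xi$. A term of total degree $k$ is $O(\delta^k)$. The margins of $we^v$ on $U$ are the values of the two components of
\[
1+T\xi+v+Tv+O(\delta^2)=1+O(\delta^2).
\]
Since $\la v\ra_U=\la\xi,v\ra$, Lemma \ref{lem:scal} applied to $we^v$ gives
\[
\Gamma(w;U)=\log\la we^v\ra_U-\la\xi,v\ra+O(\delta^4).
\]
In $\la we^v\ra_U$ the terms of degree one vanish by balance, and
\[
\la we^v\ra_U=1+\tfrac12\la\xi,T\xi\ra+\la\xi,v+Tv\ra+\tfrac12\la v,(I+T)v\ra+O(\delta^3).
\]
As $\la v,(I+T)v\ra=-\la\xi,Tv\ra$, we get $\Gamma(w;U)=\frac12\la\xi,T\xi+Tv\ra+O(\delta^3)$, which is the claim.
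\end{proof}

\subsection{Deleting an edge}
For a proper edge $e$, let $U\setminus e$ be the configuration of size $M-1$ left after removing its labels. If $e$ is a uniform proper edge, then $\per(w;U)=\E[w(e)\per(w;U\setminus e)]$. The key point is that $\capa$ satisfies the same recursion with a summable error.

\begin{lem}\label{lem:del}
For $M\ge2$, we have $\E[w(e)\capa(w;U\setminus e)]=\capa(w;U)\exp(O(M^{-2}))$.
\end{lem}

\begin{proof}
Scaling multiplies both sides by the same factor. So we may assume $w=w^*$ and $\capa(w;U)=1$, after enlarging $\kappa$. We use setting (F), with $a$ and $b$ uniform on the two sets of labels. For any edge $e$, put
\[
\xi_e=\Big(\delta_i-a,\ \frac1s\sum_l\delta_{j_l}-b\Big),\qquad H(e)=\la\xi_e,T(I+T)^{-1}\xi_e\ra .
\]
Here $\xi_e$ is an element of $\ck$, and $|H(e)|\le C$ by the bound on $v$ in Lemma \ref{lem:exp}. For proper $e$, the empirical measures of $U\setminus e$ are $(a,b)-\xi_e/(M-1)$. Thus Lemma \ref{lem:exp} gives
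\begin{equation}\label{eq:capdel}
\capa(w;U\setminus e)=\exp\Big(\frac{H(e)}{2M}+O(M^{-2})\Big).
\end{equation}

For $v\in\ck$ we have $\la\xi_e,v\ra=v(e)$. By \eqref{eq:cov}, if $e$ has law $w\cdot(a\otimes b^{\otimes s})$, then $\xi_e$ has covariance $I+T$. Therefore
\[
\la wH\ra_U=\tr\big(T(I+T)^{-1}(I+T)\big)=\tr T=(s-1)\bar A,\qquad \bar A=\int A(j,j)\,b(dj).
\]
Improper edges form a fraction $O(1/M)$ of all edges, so $\E[w(e)H(e)]=(s-1)\bar A+O(1/M)$.

Next, $\la w-1\ra_U=0$. Each of the $\binom s2$ coincidences $j_l=j_{l'}$ has probability $1/(sM)$, and the mean of $w-1$ given this coincidence is $\bar A$. Two coincidences occur together with probability $O(M^{-2})$. Hence
\[
\E[w(e)]=1-\frac{(s-1)\bar A}{2M}+O(M^{-2}).
\]
Now multiply \eqref{eq:capdel} by $w(e)$ and take the expectation. The two terms of order $1/M$ cancel. The result is $1+O(M^{-2})$, and it is bounded below by a positive constant.
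\end{proof}

Let $\pi_U$ be the probability on edges with density $w^*$ with respect to the uniform law. Any $k$ edges define a configuration of size $k$, by listing their labels with multiplicity. We write $\chi(e_1,\dots,e_k)$ for its ratio.

\begin{prop}\label{prop:per}
For every weight and every configuration, $C^{-1}\le\chi(U)\le C$. Moreover, for $1\le k\le\sqrt M$,
\[
\Big|\chi(U)-\int\chi(e_1,\dots,e_k)\,d\pi_U^{\otimes k}\Big|\le C\big(k^{-1}+k^{1/2}M^{-1/4}\big).
\]
\end{prop}

\begin{proof}
Let $(e_1,\dots,e_M)$ be a uniform ordered partition of the labels into proper edges. Let $U_k$ be the configuration formed by $e_1,\dots,e_k$. Applying Lemma \ref{lem:del} to $e_M,\dots,e_{k+1}$ in turn, we get
\[
\capa(w;U)=e^{O(1/k)}\,\E\Big[\capa(w;U_k)\prod_{l>k}w(e_l)\Big].
\]
The conditional mean of $\prod_{l\le k}w(e_l)$ given $e_{k+1},\dots,e_M$ is $\per(w;U_k)$. Let $\mathbf G$ be the law of $(e_1,\dots,e_M)$ tilted by the density $\prod_lw(e_l)/\per(w;U)$. Then
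\begin{equation}\label{eq:mart}
\chi(U)=e^{O(1/k)}\,\E_{\mathbf G}[\chi(U_k)].
\end{equation}
For configurations of size $1$, both $\per$ and $\capa$ lie in $[\kappa^{-1},\kappa]$. So $k=1$ gives the first claim.

For the second claim, assume $M\ge2$ and let $\ell=\lfloor\sqrt M\rfloor\le M/2$. The law $\mathbf G$ is exchangeable and invariant under scaling. With respect to $\pi_U^{\otimes\ell}$, its marginal $\mathbf G_\ell$ has, at disjoint proper edges, the density
\[
\frac{M^\ell(M-\ell)!}{M!}\cdot\frac{(sM)^{s\ell}(sM-s\ell)!}{(sM)!}\cdot\frac{\per(w^*;U\setminus\{e_1,\dots,e_\ell\})}{\per(w^*;U)} .
\]
The first two factors are bounded, since $\ell^2\le M$. In the third, the first claim lets us replace $\per$ by $\capa$. The denominator becomes $1$, and the numerator is at most $\exp(CM(\ell/M)^2)\le C$ by Lemma \ref{lem:exp}. So the relative entropy of $\mathbf G_\ell$ with respect to $\pi_U^{\otimes\ell}$ is at most $C$.

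Relative entropy with respect to a product measure is superadditive over disjoint blocks of coordinates. By exchangeability, that of $\mathbf G_k$ with respect to $\pi_U^{\otimes k}$ is at most $C/\lfloor\ell/k\rfloor$. Pinsker's inequality gives $d_{TV}(\mathbf G_k,\pi_U^{\otimes k})\le Ck^{1/2}M^{-1/4}$. We conclude with \eqref{eq:mart}, since $\chi$ is bounded.
\end{proof}

\subsection{Convergence of $\chi$}
From now on $s=2^r$ and $w=p_r$, and points are identified with their images in $\Theta$. The triple $(p_r,\mu,\mu)$ is balanced. Put $\eps=M^{-1}+\|\hat x-\mu\|+\|\hat y-\mu\|$.

\begin{lem}\label{lem:chi}
There is a constant $\chi_r>0$ such that $\chi(U)=\chi_r+O(\eps^{1/(6\sigma)})$.
\end{lem}

\begin{proof}
Let $d_W$ be the Kantorovich distance, and let $\eps_1=M^{-1}+d_W(\hat x,\mu)+d_W(\hat y,\mu)$. Mollifying a bounded Lipschitz function at scale $t\le1$ moves it by $O(t)$ and gives it an $H^\sigma$ norm $O(t^{1-\sigma})$. With $t=\min(1,\eps^{1/\sigma})$, we get $\eps_1\le C\eps^{1/\sigma}$.

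As $p_r$ is Lipschitz, its margins on $U$ are $1+O(\eps_1)$. Lemma \ref{lem:scal} gives $\la|w^*-p_r|\ra_U\le C\eps_1$. So the image of $\pi_U$ in $\Theta^{1+s}$ is within Kantorovich distance $C\eps_1$ of $\pi=p_r\,\mu^{\otimes(1+s)}$.

If one point of a configuration moves by a distance $t$, the new weight lies between $we^{-v}$ and $we^v$, where the potential $v$ equals $Ct$ at that label and $0$ elsewhere. Both $\per$ and $\capa$ increase with the weight, so their logarithms move by at most $Ct$. Since $\chi$ is bounded, it is Lipschitz in each point, uniformly in the size. Let $c_k=\int\chi\,d\pi^{\otimes k}$. Proposition \ref{prop:per} now gives
\[
|\chi(U)-c_k|\le C\big(k^{-1}+k^{1/2}\eps_1^{1/4}+k\eps_1\big),\qquad k\le\sqrt M .
\]
There are configurations with $\eps_1$ arbitrarily small, so $|c_k-c_{k'}|\le C(1/k+1/k')$. Hence $c_k=\chi_r+O(1/k)$ for some $\chi_r\ge C^{-1}$. If $\eps_1\le1$, take $k=\lfloor\eps_1^{-1/6}\rfloor$. Otherwise the claim follows from the boundedness of $\chi$.
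\end{proof}

\subsection{End of the proof}
By Proposition \ref{prop:per} and the choice $v=0$ in $\Gamma$, we have $\per(p_r;U)\le C\la p_r\ra_U^M$. As $p_r$ has integral $1$ against $\hat x\otimes\mu^{\otimes s}$, we have $\la p_r\ra_U\le1+C\|\hat y-\mu\|$. This proves \eqref{eq:crude}.

Let $\tilde p(x';y_1,\dots,y_s)=p_r(x';y_1,\dots,y_s)/\prod_lq_x(y_l)$. This is a scaling of $p_r$, so
\begin{equation}\label{eq:Lam}
\log\Lambda_r(x,y)=\log\per(\tilde p;U)=M\Gamma(\tilde p;U)-\log\chi(U).
\end{equation}
The triple $(\tilde p,\hat x,\mu_x)$ is balanced and belongs to setting (S), with $\kappa$ independent of $x$. Apply Lemma \ref{lem:exp}, with $\xi=(0,\nu)$ and $\nu=\hat y-\mu_x$. The first component of $v+Tv+T\xi=0$ reads $\varphi=-sB(\psi\mu_x+\nu)$. The second then becomes
\[
\psi+R_x(\psi\mu_x+\nu)=0,\qquad R_x(y,y')=(s-1)A(y,y')-s\int B(x',y)B(x',y')\,\hat x(dx').
\]
If $\hat x$ is replaced by $\mu$, then $B$ becomes $q_r-1$ and $(s-1)A$ becomes $\sum_{k<r}2^k\cc_k$. Indeed, an individual has $2^k$ relatives in its generation with whom its last common ancestor is $k+1$ generations back. So $R_x$ becomes $R_r$, and in general $|R_x-R_r|_\sigma+|q_x-1|_\sigma\le C\|\hat x-\mu\|$.

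Since $|\psi|_\sigma\le C\|\nu\|$, we get $|\psi+R_r(\psi\mu+\nu)|_\sigma\le C\eps\|\nu\|$. Applying $I-R_r^\sharp$ gives $|\psi+R_r^\sharp\nu|_\sigma\le C\eps\|\nu\|$. As $\|\nu\|\le C\eps$ and $\zeta=\sqrt{sM}\,\nu$,
\[
M\Gamma(\tilde p;U)=-\frac{sM}2\la\nu,\psi\ra+O(M\|\nu\|^3)=\tfrac12R_r^\sharp(\zeta,\zeta)+O(\eps\|\zeta\|^2).
\]
With \eqref{eq:Lam} and Lemma \ref{lem:chi}, this yields
\begin{equation}\label{eq:almost}
\log\Lambda_r(x,y)=-\log\chi_r+\tfrac12R_r^\sharp(\zeta,\zeta)+O\big(\eps^{1/(6\sigma)}(1+\|\zeta\|^2)\big).
\end{equation}

It remains to identify $\chi_r$. Take a sequence $x=x^{(n)}$ with $\|\hat x-\mu\|\to0$. Under $\Lambda_r(x,\cdot)\mu_x^{\otimes N}$, the measure $\zeta$ has the law of a sum of $M$ independent centred terms of norm $O(M^{-1/2})$. Hence
\[
1-Ct^{-2}\le\int_{\{\|\zeta\|\le t\}}\Lambda_r\,d\mu_x^{\otimes N}\le1 .
\]
By \eqref{eq:almost} and the first part of Lemma \ref{lem:clt}, for all but countably many $t$ the integral tends to $\chi_r^{-1}\E[e^{R_r^\sharp(W,W)/2};\|W\|\le t]$. Letting $t\to\infty$ and using \eqref{eq:gW}, we find $\chi_r=\det(I+R_r)^{1/2}$. So \eqref{eq:almost} is \eqref{eq:llt}. \qed

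\section{Appendix}\label{sec:app}

We use two inequalities of Pinelis \cite[Section 3]{Pin}. If $(d_i)$ are martingale differences in a separable Hilbert space and $\|d_i\|\le c_i$, then
\begin{equation}\label{eq:azuma}
\PP\Big(\Big\|\sum_id_i\Big\|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_ic_i^2}\Big).
\end{equation}
If the $d_i$ are independent and centred, with $\|d_i\|\le c_0$, then
\begin{equation}\label{eq:bern}
\PP\Big(\Big\|\sum_id_i\Big\|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_i\E\|d_i\|^2+2c_0t/3}\Big).
\end{equation}

\begin{lem}\label{lem:subg}
There is $c>0$ such that $\E[e^{c\|\eta_n\|^2/V_n}]\le2$ and $\E[e^{c\|\zeta_n\|^2}\mid\cf_{n-1}]\le2$ for all $n$.
\end{lem}

\begin{proof}
Let $d_u=\delta_{X_{u0}}+\delta_{X_{u1}}-2\cq(X_u,\cdot)$. Ordered by generations, these are bounded martingale differences in $\HH$. The bound on $\zeta_n=2^{-n/2}\sum_{u\in\G_{n-1}}d_u$ follows from \eqref{eq:azuma}. Next,
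\[
\eta_n=2^{n/2}(\delta_{X_\emptyset}-\mu)\cq^n+\sum_{k=1}^n\sum_{u\in\G_{k-1}}2^{n/2-k}d_u\cq^{n-k}.
\]
By \eqref{eq:erg}, the first term has norm at most $C\sqrt{V_n}$, and the term of index $u\in\G_{k-1}$ has norm at most $C2^{n/2-k}\alpha^{n-k}$. The squares of these bounds add up to at most $CV_n$, and \eqref{eq:azuma} applies again.
\end{proof}

\begin{lem}\label{lem:clt}
Let $\mu_n\ll\mu$ be probabilities which tend to $\mu$ in total variation, and let $N'/N\to1$. Put $\zeta^\circ=N^{-1/2}\sum_{j\le N'}(\delta_{y_j}-\mu_n)$, where the $y_j$ are i.i.d.\ with law $\mu_n$. Then $\zeta^\circ\to W$ in law in $\HH$. Moreover, for each correlation kernel $R$ there is $\eps_0>0$ such that, if $|\eps|\le\eps_0$, $\delta_n\to0$ and $\delta_n\sqrt N\to\infty$, then
\[
\E\big[g_R(\zeta^\circ)e^{\eps\|\zeta^\circ\|^2};\ \|\zeta^\circ\|\le\delta_n\sqrt N\big]\longrightarrow\E\big[g_R(W)e^{\eps\|W\|^2}\big].
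\]
This limit is finite, and it tends to $1$ as $\eps\to0$.
\end{lem}

\begin{proof}
Couple each $y_j$ maximally with a variable of law $\mu$. The two centred normalised sums differ by a term of second moment $O(d_{TV}(\mu_n,\mu))$. So the first claim follows from the central limit theorem in Hilbert spaces.

For the other claims, it is enough to bound a moment of order greater than $1$ when $\eps=\eps_0$. We then conclude by uniform integrability, dominated convergence and \eqref{eq:gW}. Choose $\lambda\in(0,1)$ larger than all the eigenvalues of $R^\sharp$. For small $\eps'>0$, choose a symmetric polynomial $R'$ with $|R^\sharp-R'|_\sigma\le\eps'$. Almost surely, $\zeta^\circ$ annihilates the polynomials which are $\mu$-almost everywhere constant. Diagonalising $R'$ on $L_0^2(\mu)$, we find centred orthonormal polynomials $f_1,\dots,f_J$ such that, almost surely,
\[
R^\sharp(\zeta^\circ,\zeta^\circ)\le\lambda Y+C\eps'\|\zeta^\circ\|^2,\qquad Y=\sum_{j\le J}\la\zeta^\circ,f_j\ra^2 .
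\]
On the event $\{\|\zeta^\circ\|\le\delta_n\sqrt N\}$ we have $Y\le C_{\eps'}\delta_n^2N=o(N)$. Apply the scalar Bernstein inequality to each point of a fine finite net of the unit sphere of $\R^J$. For any $\lambda'<1$, it gives $\PP(Y>t)\le Ce^{-\lambda't/2}$ for large $n$ and all $t\le C_{\eps'}\delta_n^2N$. So, on this event, $e^{\lambda Y/2}$ has a bounded moment of order $\lambda^{-1/2}>1$. By \eqref{eq:azuma}, $\E[e^{c\|\zeta^\circ\|^2}]\le2$, with $c$ independent of $\eps'$. H\"older's inequality gives the required bound when $\eps'$ and $\eps_0$ are small enough.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BH} Z.~Bai and T.~Hsing. The broken sample problem. \emph{Probab. Theory Related Fields} 131, 2005.

\bibitem{BS} A.~Barvinok and A.~Samorodnitsky. Computing the partition function for perfect matchings in a hypergraph. \emph{Combin. Probab. Comput.} 20, 2011. arXiv:1009.2397.

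\bibitem{BGP} D.~F. de Bernardini, C.~Gallesco and S.~Popov. On uniform closeness of local times of Markov chains and i.i.d.\ sequences. \emph{Stochastic Process. Appl.} 128, 2018. arXiv:1610.02532.

\bibitem{BR} P.~J. Bickel and M.~Rosenblatt. On some global measures of the deviations of density function estimates. \emph{Ann. Statist.} 1, 1973.

\bibitem{B} S.~V. Bitseki Penda. Moderate deviation principles for kernel estimator of invariant density in bifurcating Markov chains models. arXiv preprint, September 2021.

\bibitem{BD1} S.~V. Bitseki Penda and J.-F. Delmas. Central limit theorem for bifurcating Markov chains under pointwise ergodic conditions. \emph{Ann. Appl. Probab.} 32, 2022.

\bibitem{BD2} S.~V. Bitseki Penda and J.-F. Delmas. Central limit theorem for kernel estimator of invariant density in bifurcating Markov chains models. \emph{J. Theoret. Probab.} 36, 2023.

\bibitem{BHO} S.~V. Bitseki Penda, M.~Hoffmann and A.~Olivier. Adaptive estimation for bifurcating Markov chains. \emph{Bernoulli} 23, 2017.

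\bibitem{CS} R.~Cowan and R.~Staudte. The bifurcating autoregression model in cell lineage studies. \emph{Biometrics} 42, 1986.

\bibitem{DLP} D.~Duan, H.~Lyu and W.~Powell. Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616, 2026.

\bibitem{Gao} F.~Gao. Moderate deviations and large deviations for kernel density estimators. \emph{J. Theoret. Probab.} 16, 2003.

\bibitem{Guyon} J.~Guyon. Limit theorems for bifurcating Markov chains. Application to the detection of cellular aging. \emph{Ann. Appl. Probab.} 17, 2007.

\bibitem{HNW} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

\bibitem{HLP} Z.~Harchaoui, L.~Liu and S.~Pal. Asymptotics of discrete Schr\"odinger bridges via chaos decomposition. \emph{Bernoulli} 30, 2024.

\bibitem{JWX} S.~Jiao, Y.~Wu and J.~Xu. The broken sample problem revisited: proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

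\bibitem{KS} H.~Kesten and B.~P. Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.} 37, 1966.

\bibitem{McC} P.~McCullagh. An asymptotic approximation for the permanent of a doubly stochastic matrix. \emph{J. Stat. Comput. Simul.} 84, 2014.

\bibitem{MP} E.~Mossel and Y.~Peres. Information flow on trees. \emph{Ann. Appl. Probab.} 13, 2003.

\bibitem{Pin} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.

\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
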